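\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\US}{\mathcal{U}_{\mathcal{S}}}
\newcommand{\Sl}{\mathcal{S}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lo}{\underline{\delta}}
\newcommand{\hi}{\bar{\delta}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\osc}{osc}

\title{Smooth Uncertainty Sets:\\ Subquadratic Exact Reformulations for Every Sign Pattern}
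\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A smooth uncertainty set bounds $n$ uncertain parameters and their pairwise differences. On a dense graph, dualizing a robust linear constraint over such a set takes $\Theta(n^2)$ variables. Goldberg,~Poss and Shtern gave a smaller exact reformulation when all but at most one of the coefficients have a common sign. We show that no sign condition is needed to improve on dualization. For arbitrary real weights, every robust constraint has an exact linear reformulation with $O(n^2/(\log n)^{\varepsilon_0})$ variables and constraints, where $\varepsilon_0>0$ is an absolute constant. The size drops to (i) $O(n^{2-\varepsilon})$ when the weights are a semi-algebraic function of arbitrary sites in fixed dimension, as for covariance matrices with boundedly many factors, and (ii) $O(n^{4/3})$ for H\"older bounds on evenly spread sites and for Euclidean Lipschitz bounds on a voxel grid. The constructions let groups of difference constraints that cannot be active together share the same inequalities.
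\end{abstract}

\section{Introduction}\label{sec:intro}

The usefulness of an uncertainty set depends in part on the size of the robust counterparts that it produces. This paper studies that size for the smooth uncertainty set of \citet{GPS}, which models parameters that vary slowly in space or time.

Let $G=([n],E,\gamma)$ be an undirected graph with nonnegative weights, where $[n]=\{1,\ldots,n\}$, and let $\hat\delta\in\R^n$. The associated smooth set is
\[
\US=\{\delta\in\R^n : |\delta_i-\hat\delta_i|\le\gamma_{ii}\ \forall i\in[n],\quad |\delta_i-\delta_j|\le\gamma_{ij}\ \forall\{i,j\}\in E\},
\]
and we assume that it is nonempty. For decisions $(x,y)$ in a set $\mathcal Z$, which may include integrality restrictions, we consider the robust constraint
\begin{equation}\label{eq:robust}
\delta^\top Cx+d^\top y\le c\qquad\forall\delta\in\US.
\end{equation}
An \emph{exact reformulation} of \eqref{eq:robust} is a linear system in $(x,y)$ and continuous auxiliary variables that, for $(x,y)\in\mathcal Z$, is solvable precisely when \eqref{eq:robust} holds. Its \emph{size} is the number of auxiliary variables plus the number of constraints. Dualization has size $\Theta(n+|E|)$, which is quadratic for the complete graphs that arise from distances or covariances.

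The compact reformulations of \citet[Propositions 12 and 13, Corollary 5]{GPS} rely on the signs of $Cx$. One inequality suffices if all components have a common sign on $\mathcal Z$, and $n$ inequalities suffice if a single component has the opposite sign. These results extend those of \citet{GLS} for radiotherapy planning. They do not cover constraints with many coefficients of each sign, or with coefficients of unknown sign, such as those produced by affine decision rules. For these, \citet{GPS} generate the columns of the dualized model dynamically.

Other known reductions use special weights. When all edge weights are equal, covering the graph by bicliques gives size $O(n^2/\log n)$; see \citet{FKPT} and \citet{Aprile} for this argument. The adversarial problem is dual to a transportation problem, and on grids there are small exact networks for the $\ell_1$ and $\ell_\infty$ distances and for costs that split by coordinate \citep{LO,Auricchio,Bassetti}. For Euclidean distances and general metrics, sparse networks give approximations \citep{Althofer,Bassetti}. We know of no earlier exact formulation of size $o(n^2)$ for general weights, or for Euclidean distances on a grid.

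The closest work in method concerns polytopes of small dimension. \citet{Shitov} showed that all polygons have extended formulations of sublinear size. \citet{KSZ} developed his approach for cyclic polygons and random polytopes. We borrow from them the idea of letting distant parts of a slack matrix share nonnegative factors, suitably rescaled, and absorbing the excess in the slack. Their theorems do not apply to $\US$, which has dimension up to $n$ and whose vertices can have active constraints spread over the whole graph. Our task is to find groups of constraints that can share factors, for any weights, and to make the sharing repeatable.

In Section~\ref{sec:reform} we state our main theorem and reduce it to a factorization problem. Section~\ref{sec:general} treats arbitrary weights and weights defined by arbitrary sites. In Section~\ref{sec:spread} we obtain the exponent $4/3$ for evenly spread sites. Section~\ref{sec:conclusion} concludes and records the limits of the results.

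\section{Exact Reformulations and Slack Matrices}\label{sec:reform}

Let $V^+$ be the set of indices $j$ with $(Cx)_j>0$ for some $(x,y)\in\mathcal Z$, and define $V^-$ likewise for negative values. The two sets may overlap, and both may equal $[n]$. Put
\[
k=\min\{|V^+|,|V^-|\}.
\]
The compact reformulations of \citet{GPS} require $k\le1$. As $k=0$ needs one inequality, we assume $k\ge1$, and also $n\ge2$. Logarithms are in base two. The last part of the theorem uses the following assumption on sites $p_1,\ldots,p_n\in\R^q$, where $q$ and $\theta\in(0,1]$ are fixed. A cubic grid satisfies it.

\begin{assumption}\label{ass:spread}
For all $i\ne j$, we have $1\le\norm{p_i-p_j}\le n^{1/q}/\theta$.
\end{assumption}

\begin{theorem}\label{thm:main}
The following hold for all $\hat\delta$, all bounds $\gamma_{ii}$, and all $C,d,c,\mathcal Z$.
\begin{enumerate}[label=(\roman*)]
\item There is an absolute constant $\varepsilon_0>0$ such that, for every weighted graph $G$, constraint \eqref{eq:robust} has an exact reformulation of size
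\[
O\!\left(\frac{kn}{\min\{k,\log n\}^{\varepsilon_0}}\right).
\]
In particular, size $O(n^2/(\log n)^{\varepsilon_0})$ suffices for every sign pattern.
\item Let $G$ be complete. Suppose that, for $i\ne j$, either
\begin{enumerate}[label=(\alph*)]
\item $\gamma_{ij}=\Gamma(p_i,p_j)$, where $p_i\in\R^q$ and $\Gamma$ is a fixed symmetric nonnegative semi-algebraic function, or
\item $\gamma_{ij}=\Gamma(|p_i-p_j|)$, where $p_i\in\R$ and $\Gamma:\R_+\to\R_+$ is concave.
\end{enumerate}
Then size $O(n^{2-\varepsilon})$ suffices for some $\varepsilon>0$. The constants depend only on $\Gamma$ in (a), and are absolute in (b).
\item Let $G$ be complete, let Assumption~\ref{ass:spread} hold, and let $\gamma_{ij}=\Gamma(\norm{p_i-p_j})$ for $i\ne j$. Size $O(n^{4/3})$ suffices if $\Gamma$ is twice continuously differentiable and
\begin{equation}\label{eq:concave}
\Gamma'(r)>0,\qquad \theta\le-\frac{r\Gamma''(r)}{\Gamma'(r)}\le\frac1\theta\qquad\text{for }0<r\le 2n^{1/q}/\theta .
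\end{equation}
If $\Gamma(r)=\beta r$ with $\beta>0$, size $O(n^{4/3})$ suffices for $q\ge3$, and size $O(n^{3/2})$ for $q=2$. The constants depend only on $q$ and $\theta$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:cov}
The probability bounds of \citet[Section 2]{GPS} use the weights $\gamma_{ij}=\beta\norm{\Sigma^{1/2}(e_i-e_j)}$, where $\Sigma$ is the covariance matrix. Exact reformulations retain these guarantees.

In a factor model $\Sigma=FF^\top+\operatorname{diag}(\psi)$, we have $\gamma_{ij}=\beta(\norm{F_i-F_j}^2+\psi_i+\psi_j)^{1/2}$. So (ii)(a) applies when the number of factors is fixed. Their example $\Sigma_{ij}=\rho^{|i-j|}$ falls under (ii)(b).

Condition \eqref{eq:concave} holds for H\"older bounds $\Gamma(r)=\beta r^\alpha$ with $0<\alpha<1$. It also holds for $\Sigma_{ij}=\exp(-\norm{p_i-p_j}/r_0)$ when $r_0$ is at least a fixed multiple of the diameter, provided that the range of $r$ is read as twice the diameter, which is all that the proof uses. Indeed, the ratio in \eqref{eq:concave} then equals $t+t/(2(e^t-1))$ with $t=r/r_0$.
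\end{example}

\subsection{Slack Matrices}

Let $D$ be a real matrix with row set $X$ and column set $Y$. A \emph{block} is a product $B=X'\times Y'\subseteq X\times Y$, and $D_B$ is the restriction of $D$ to $B$. A matrix is \emph{separable} if its entries have the form $a_i+b_j$. Inequalities, products $\circ$ and quotients of matrices are entrywise, and a scalar added to a matrix is added to every entry. The set of \emph{slack matrices} of $D$ is
\[
\Sl(D)=\{S\ge0 : S-D\text{ is separable}\}.
\]
For entries $e=(i,j)$ and $e'=(i',j')$, and for a block $B$, define
\[
\Delta(e,e')=D_{ij}+D_{i'j'}-D_{ij'}-D_{i'j},\qquad \osc(B)=\max_{e,e'\in B}|\Delta(e,e')|.
\]
These quantities do not change when a separable matrix is added to $D$.

\begin{lemma}\label{lem:basic}
Let $B$ be a block of $D$.
\begin{enumerate}[label=(\roman*)]
\item A nonnegative separable matrix is a nonnegative combination of the indicator matrices of its rows and columns.
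\item Every $S\in\Sl(D)$ satisfies $S(e)+S(e')\ge\Delta(e,e')$.
\item There is a matrix $\check D_B$ such that $\check D_B-D_B$ is separable and $|\check D_B|\le\osc(B)$.
\item For each $S\in\Sl(D_B)$ there is $L\in\Sl(D_B)$ with $L\le S$ and $L\le\osc(B)$.
\item The restrictions to $B$ of the matrices in $\Sl(D)$ are exactly the matrices in $\Sl(D_B)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), shift a constant between $a$ and $b$ so that $\min_i a_i=0$; then $b\ge0$. Part (ii) follows from
\begin{equation}\label{eq:cross}
S_{ij}+S_{i'j'}=\Delta(e,e')+S_{ij'}+S_{i'j}.
\end{equation}
For (iii), take $\check D_B=\Delta(e_0,\cdot)$ with $e_0\in B$. For (iv), subtract the row minima of $S$ and then the column minima. The result $L$ has a zero in every row and column. Given $(i,j)$, choose $i',j'$ with $L_{ij'}=L_{i'j}=0$ and apply \eqref{eq:cross} to $L$. For (v), extend the separable part by large values on the other rows and columns.
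\end{proof}

Let $\D$ be a finite set of matrices on $X\times Y$, and let $F\subseteq X\times Y$. We write $\rk(\D,F)$ for the least number of nonnegative vectors in $\R^F$, called \emph{generators}, whose conic hull contains the restriction to $F$ of every $S\in\bigcup_{D\in\D}\Sl(D)$. We omit $F$ when $F=X\times Y$, and write $D$ for $\{D\}$.

Clearly $\rk(\D,F)\le|F|$. If $F$ is covered by sets $F_t$, then $\rk(\D,F)\le\sum_t\rk(\D,F_t)$, as one sees by shrinking the cover to a partition. By Lemma~\ref{lem:basic}(v), adding rows and columns to the matrices does not change $\rk(\D,F)$. We may therefore pad a block with new or repeated rows and columns.

\subsection{From Generators to Reformulations}

Adding redundant edges, we may assume that $G$ is connected. Let $\dist$ be its shortest-path distance. Let $\lo$ and $\hi$ be the componentwise minimum and maximum of $\US$. Both vectors belong to $\US$ \citep[Proposition 10 and Lemma 11]{GPS}. The next proposition combines the worst-case formula in their Proposition 13 with the factorization principle of \citet{Yannakakis}.

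\begin{proposition}\label{prop:reform}
Let $D$ be either the matrix $(\dist(i,j))_{i\in V^+,j\in V^-}$ or, when $G$ is complete, an $n\times n$ matrix with off-diagonal entries $\gamma_{ij}$ and a nonnegative diagonal. Then \eqref{eq:robust} has an exact reformulation of size $O(n+\rk(D))$.
\end{proposition}
\begin{proof}
Let $\mathcal U_D$ be the set of $\delta\in[\lo,\hi]$ such that $\delta_i-\delta_j\le D_{ij}$ for all entries of $D$. It contains $\US$, and equals it in the second case. In the first case, given $\delta\in\mathcal U_D$, set
\[
\delta'_l=\max\Bigl\{\lo_l,\ \max_{i\in V^+}\bigl(\delta_i-\dist(i,l)\bigr)\Bigr\},\qquad l\in[n].
\]
This is a maximum of vectors that satisfy the difference constraints, so it satisfies them too. Also $\delta_i-\dist(i,l)\le\hi_i-\dist(i,l)\le\hi_l$, and hence $\delta'\in\US$. We have $\delta'\ge\delta$ on $V^+$ and $\delta'\le\delta$ on $V^-$, so $(\delta')^\top Cx\ge\delta^\top Cx$ on $\mathcal Z$. In both cases, then, $\mathcal U_D$ can replace $\US$ in \eqref{eq:robust}.

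Let $G_1,\ldots,G_r$ be generators, with $r=\rk(D)$. A vector $\delta\in[\lo,\hi]$ lies in $\mathcal U_D$ if and only if
\[
(D_{ij}-\delta_i+\delta_j)_{ij}=\sum_{t=1}^r\lambda_tG_t\qquad\text{for some }\lambda\ge0.
\]
This consistent system of equations has $n+r$ variables, so it is equivalent to a subsystem $A_1\delta+A_2\lambda=b$ with at most $n+r$ rows. By linear programming duality, \eqref{eq:robust} holds exactly when there are $\alpha$ and $\alpha^+,\alpha^-\ge0$ with
\[
A_1^\top\alpha+\alpha^+-\alpha^-=Cx,\qquad A_2^\top\alpha\ge0,\qquad
b^\top\alpha+\hi^\top\alpha^+-\lo^\top\alpha^-+d^\top y\le c.\qedhere
\]
\end{proof}

\section{Reformulations for General Weights}\label{sec:general}

In this section we prove parts (i) and (ii) of Theorem~\ref{thm:main}. We divide $D$ into $g\times g$ blocks, called \emph{leaves}, each identified with $[g]\times[g]$. On its own, a leaf needs at most $g^2$ generators. Section~\ref{sec:link} shows how a family of leaves can use the same $g^2$ generators, and when two such families can be joined. Section~\ref{sec:pairs} shows that many joins are always possible.

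\subsection{Sharing Generators}\label{sec:link}

Shared generators that reproduce the slack on one leaf leave an unwanted copy of it on the others. The first lemma completes such a copy to a multiple of a fixed matrix.

\begin{lemma}\label{lem:spanner}
Let $B$ be a leaf and let $W$ be a positive $g\times g$ matrix. There is a cone with at most $\kappa g^{3/2}$ nonnegative generators, $\kappa$ being an absolute constant, that contains $4NW-L$ whenever $N\ge0$, $L\in\Sl(D_B)$ and $L\le NW$.
\end{lemma}
\begin{proof}
Choose $L_0\in\Sl(D_B)$ and $N_0$ with $L_0\le N_0W$ and $N_0$ minimal. Then $N\ge N_0$, and $Z=L-L_0$ is separable with $|Z|\le NW$. We have
\[
4NW-L=(N_0W-L_0)+(N-N_0)W+(3NW-Z).
\]
The first two terms take two generators.

View $W$ as edge lengths on a complete bipartite graph. Every weighted graph on $2g$ vertices has a subgraph with $O(g^{3/2})$ edges that increases distances by a factor of at most three \citep{Althofer}. For each entry $e$, fix a simple path $P(e)$ in this subgraph that joins the ends of $e$ and has length at most $3W(e)$. Since $Z$ is separable, $Z(e)=\sum_{f\in P(e)}s_{ef}Z(f)$, with signs $s_{ef}$ alternating along the path. Therefore
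\[
3NW(e)-Z(e)=N\Bigl(3W(e)-\sum_{f\in P(e)}W(f)\Bigr)+\sum_{f\in P(e)}\bigl(NW(f)-s_{ef}Z(f)\bigr).
\]
The first term takes one generator. For the sum, use the indicator of $\{e: f\in P(e),\ s_{ef}=s\}$ for each edge $f$ of the subgraph and each sign $s$. Its coefficient $NW(f)-sZ(f)$ is nonnegative.
\end{proof}

Call a cone of $g\times g$ matrices \emph{small} if it has at most $(\kappa+4)g^{3/2}$ nonnegative generators, among them the row and column indicators. A family $\F$ of disjoint leaves is \emph{linked} if there are positive matrices $W_B$ for $B\in\F$, and small cones $\K_{B,B'}$ for $B\ne B'$, with the following property. For every $S\in\Sl(D)$, there are $B\in\F$ and $L\in\Sl(D_B)$ such that
\begin{equation}\label{eq:linked}
L\le S_B,\qquad S_{B'}-W_{B'}\circ\frac{L}{W_B}\in\K_{B,B'}\quad\text{for all }B'\in\F\setminus\{B\}.
\end{equation}
A single leaf is linked. The property is unaffected if all $W_B$ are multiplied entrywise by one positive matrix.

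\begin{lemma}\label{lem:cost}
If $\F$ is linked, then $\rk(D,\bigcup\F)\le g^2+O(|\F|^2g^{3/2})$.
\end{lemma}
\begin{proof}
For each position $z\in[g]\times[g]$, take the generator that equals $W_{B'}(z)$ at position $z$ of every $B'\in\F$ and is zero elsewhere. Give it the coefficient $L(z)/W_B(z)$. What remains of $S$ is nonnegative and separable on $B$, and lies in $\K_{B,B'}$ on every other leaf $B'$.
\end{proof}

Two blocks $H,H'$ with disjoint rows and disjoint columns form a \emph{good pair} if, with $\omega=\osc(H')$, there is $A\in\Sl(D_H)$ such that
\begin{equation}\label{eq:good}
100\,\omega\le A(e)\le\Delta(e,e')\qquad\text{for all }e\in H,\ e'\in H'.
\end{equation}
No bound is imposed on $\osc(H)$. This is what allows weights of very different magnitudes.

\begin{proposition}\label{prop:join}
Let $H,H'$ be a good pair with $\omega>0$. If $\F$ is a linked family inside $H$ and $\F'$ is a linked family inside $H'$, then $\F\cup\F'$ is linked.
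\end{proposition}
\begin{proof}
Rescale the two families so that, at every position $z$,
\begin{equation}\label{eq:scale}
\max_{B\in\F}\frac{W_B(z)}{A_B(z)}=1,\qquad \max_{B\in\F'}W_B(z)=8\omega.
\end{equation}
We keep the cones within each family. Let $S\in\Sl(D)$ and $\tau=\max_{e\in H}(A(e)-S(e))$.

In each of the two cases below, we apply \eqref{eq:linked} for one family to a slack matrix $S'\le S$ on $H$ or on $H'$, as Lemma~\ref{lem:basic}(v) permits. Since $S-S'$ is nonnegative and separable there, \eqref{eq:linked} then holds for $S$ within that family. Only the leaves of the other family need to be checked.

\medskip\noindent\textbf{Case 1: $\tau\le50\omega$.}
By Lemma~\ref{lem:basic}(iv), choose $S'\in\Sl(D_{H'})$ with $S'\le S_{H'}$ and $S'\le\omega$. Obtain $B\in\F'$ and $L$ from \eqref{eq:linked}, and put $\Lambda=L/W_B$. On every leaf $B''\in\F'$, including $B$, we have $W_{B''}\circ\Lambda\le S'_{B''}\le\omega$. So \eqref{eq:scale} gives $\Lambda\le1/8$. For $B'\in\F$, write
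\[
S_{B'}-W_{B'}\circ\Lambda=(S_{B'}-A_{B'}+50\omega)+\bigl(A_{B'}-50\omega-\tfrac12W_{B'}\bigr)+\frac{W_{B'}}{W_B}\circ\bigl(\tfrac12W_B-L\bigr).
\]
The first term is separable and nonnegative. The second does not depend on $S$, and it is nonnegative because $W_{B'}\le A_{B'}$ and $A\ge100\omega$. The third lies in a fixed entrywise multiple of the cone of Lemma~\ref{lem:spanner}, applied with $N=1/8$. These terms together define a small cone $\K_{B,B'}$.

\medskip\noindent\textbf{Case 2: $\tau>50\omega$.}
Lemma~\ref{lem:basic}(ii) and \eqref{eq:good} give $S_{H'}\ge\tau$. On $H$, write $S_{ij}=A_{ij}+a_i+b_j$ with $\min_i a_i=0$ and $\min_j b_j=-\tau$, and set
\[
S'_{ij}=A_{ij}+\min\{a_i,\tau\}+\min\{b_j,0\}.
\]
If $a_i>\tau$ or $b_j>0$, then $S'_{ij}\ge A_{ij}$. Otherwise $S'_{ij}=S_{ij}$. Thus $S'\in\Sl(D_H)$, with $S'\le S_H$ and $S'\le A+\tau$.

Obtain $B\in\F$ and $L$ from \eqref{eq:linked}, and put $\Lambda=L/W_B$. Now $W_{B''}\circ\Lambda\le A_{B''}+\tau$ for every $B''\in\F$, so \eqref{eq:scale} gives
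\[
\Lambda\le1+\frac{\tau}{100\omega}\le N:=\frac{3\tau}{100\omega}.
\]
For $B'\in\F'$, write
\begin{align*}
S_{B'}-W_{B'}\circ\Lambda={}&(S_{B'}-\check D_{B'}-\omega-32N\omega)+(\check D_{B'}+\omega)\\
&+4N(8\omega-W_{B'})+\frac{W_{B'}}{W_B}\circ(4NW_B-L).
\end{align*}
The first term is separable, and it is at least $\tau-2\omega-0.96\tau>0$. The next two are nonnegative multiples of fixed nonnegative matrices. The last is covered by Lemma~\ref{lem:spanner}. Again we obtain a small cone that does not depend on $S$.
\end{proof}

Joining families at many levels turns a fixed proportional saving into a growing one.

\begin{proposition}\label{prop:recursion}
Let $0<\eta\le1/2$, let $h\ge0$ be an integer, and put $a_0=b_0=g=16^h$. Suppose that, for $l\in[h]$, every $a_l\times b_l$ block of $D$ can be partitioned into $u_l$ blocks of size $a_{l-1}\times b_{l-1}$, among which there are at least $\eta u_l$ disjoint good pairs. Then every $a_h\times b_h$ block $H$ satisfies
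\[
\rk(D,H)=O\bigl((1-\eta)^ha_hb_h\bigr).
\]
\end{proposition}
\begin{proof}
We claim that every $a_l\times b_l$ block can be partitioned into leaves so that, after setting aside some leaves of oscillation zero, the others form at most $T_l=(1-\eta)^la_lb_l/g^2$ linked families of at most $2^l$ leaves each.

This is clear for $l=0$. For the inductive step, apply the claim to the $u_l$ smaller blocks, and consider one of the good pairs. If its value $\omega$ is zero, set aside all leaves of its second block. Otherwise, match the families of its two blocks as far as possible, and join the matched families by Proposition~\ref{prop:join}. Either way the pair contributes at most $T_{l-1}$ families. The total is at most $(1-\eta)u_lT_{l-1}=T_l$.

A leaf of oscillation zero needs only its $2g$ row and column indicators. Lemma~\ref{lem:cost} therefore gives
\[
\rk(D,H)\le T_hg^2+O\bigl(2^hg^{3/2}\cdot a_hb_h/g^2\bigr)=a_hb_h\bigl((1-\eta)^h+O(2^{-h})\bigr).\qedhere
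\]
\end{proof}

\subsection{Finding Good Pairs}\label{sec:pairs}

Fix $m=803$ and $M=m^{m!}$. A \emph{sign grid} consists of disjoint row sets $X_1,\ldots,X_M$ and disjoint column sets $Y_1,\ldots,Y_M$ with the following property. For all $a\ne a'$ and $b\ne b'$, the numbers
\begin{equation}\label{eq:grid}
\Delta(e,e'),\qquad e\in X_a\times Y_b,\quad e'\in X_{a'}\times Y_{b'},
\end{equation}
are all nonnegative or all nonpositive. If such a collection of numbers has a nonnegative average, then all of them are nonnegative.

\begin{lemma}\label{lem:pair}
In every sign grid, two of the blocks $X_a\times Y_b$ form a good pair.
\end{lemma}
\begin{proof}
Let $\bar D_{ab}$ be the average of $D$ over $X_a\times Y_b$. We first use a pigeonhole argument in the style of \citet{ES}. For a permutation $\pi$ of $[m]$, write $b\prec_\pi b'$ if $b<b'$ and $\bar D_{\pi(a),b'}-\bar D_{\pi(a),b}$ is nondecreasing in $a\in[m]$. Each $\prec_\pi$ is transitive, and any two indices are related by some $\prec_\pi$.

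Label $b$ by the lengths of the longest chains ending at $b$, one length for each $\pi$. Different indices have different labels. Since $M>(m-1)^{m!}$, some order has a chain of length $m$. After relabeling, the numbers \eqref{eq:grid} are thus nonnegative whenever $a<a'\le m$ and $b<b'\le m$.

Put $H_t=X_t\times Y_t$. For $a<b<c$ and entries $e_t\in H_t$, the number $\Delta(e_a,e_c)$ is the sum of the four adjacent cross differences of a $3\times3$ submatrix. All four are nonnegative, so
\begin{equation}\label{eq:super}
\Delta(e_a,e_c)\ge\Delta(e_a,e_b)+\Delta(e_b,e_c).
\end{equation}
In particular, $\Delta(e_a,\cdot)$ takes values in $[0,\Delta(e_a,e_c)]$ on $H_b$. It differs from $D$ by a separable matrix, and hence $\osc(H_b)\le2\Delta(e_a,e_c)$.

Let $t\in[m]$ minimize $\osc(H_t)$, and call the minimum $\omega$. Reversing both orders if necessary, assume $t\le402$. Entries in $H_a$ and $H_{a+2}$ have $\Delta\ge\omega/2$. Fix $e_0\in H_{t+400}$. Repeated use of \eqref{eq:super} gives $\Delta(e',e_0)\ge100\omega$ for all $e'\in H_t$. One more use shows that \eqref{eq:good} holds with $H'=H_t$, $H=H_{t+401}$ and $A=\Delta(e_0,\cdot)+100\omega$.
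\end{proof}

Sign grids can be found by halving. Suppose that a real function is given on two disjoint sets of size $2s$. Keep the lower half of the set whose $s$th smallest value is smaller, and the upper half of the other set. All values on the first half are then at most all values on the second.

\begin{lemma}\label{lem:grids}
Let $s,t$ be positive integers.
\begin{enumerate}[label=(\roman*)]
\item Put $r=M2^{M^4}$. Every matrix with $a=rs$ rows and at least $M2^{M^2a^2}t$ columns has a sign grid with row sets of size $s$ and column sets of size $t$.
\item For $\Gamma$ as in Theorem~\ref{thm:main}(ii), there is an integer $r\ge2$, independent of $s$, with the following property. The matrix of values of $\Gamma$ between any two lists of $rs$ sites has a sign grid with all sets of size $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
\textbf{Proof of (i).} Start from $M$ disjoint column sets of size $2^{M^2a^2}t$. For each pair of rows $i,i'$ and each pair of column sets, halve with respect to $j\mapsto D_{ij}-D_{i'j}$. At each step, halve the other sets arbitrarily. There are at most $M^2a^2$ steps. For fixed $i,i',b,b'$, the numbers $\Delta((i,j),(i',j'))$ with $j\in Y_b$ and $j'\in Y_{b'}$ are now all nonnegative or all nonpositive.

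Let $\bar D_{ib}$ be the average of row $i$ over $Y_b$. Split the rows into $M$ equal sets. For each pair $b,b'$ and each pair of row sets, halve with respect to $i\mapsto\bar D_{ib}-\bar D_{ib'}$. There are at most $M^4$ steps. For given row sets and column sets, the averages of $\Delta$ over $Y_b\times Y_{b'}$ now have a common weak sign. By the first paragraph, so do all the numbers \eqref{eq:grid}. Finally, trim the sets to the required sizes.

\textbf{Proof of (ii).} In case (a) we use the following theorem \citep{FGLNP,BH}. For every semi-algebraic relation on four points of a Euclidean space, there is $\alpha>0$ such that any four finite sets have subsets, each of relative size at least $\alpha$, on whose product the relation always holds or always fails. The relation $\Delta\ge0$ is semi-algebraic. Repeated sites can be distinguished by an unused extra coordinate. Split the rows and the columns into $M$ equal sets each, and apply the theorem to each of the at most $M^4$ quadruples. Thus $r=M\lceil\alpha^{-M^4}\rceil$ works.

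In case (b), take $r=2M$. After one halving, all row sites lie weakly on one side of all column sites. Split each list into $M$ consecutive groups. By concavity of $\Gamma$, we have $\Delta\ge0$ whenever the two row sites and the two column sites are ordered alike. So the groups form a sign grid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
By Proposition~\ref{prop:reform}, after transposing and padding, it suffices to bound $\rk(D)$ for an arbitrary $k\times n$ matrix. Let $r=M2^{M^4}$. For an integer $h\ge0$, put
\[
g=16^h,\qquad a_l=gr^l,\qquad u=2M2^{M^2a_h^2},\qquad b_l=gu^l .
\]
Consider an $a_l\times b_l$ block. As long as half of its columns are unused, Lemmas~\ref{lem:grids}(i) and~\ref{lem:pair} find a good pair of $a_{l-1}\times b_{l-1}$ blocks in the unused columns. Each pair uses $2b_{l-1}$ columns, so we obtain $u/4$ pairs.

Within each of their column sets, complete the chosen block to a partition into $r$ blocks of the same size. Partition the remaining columns arbitrarily. This gives $ru$ blocks, and Proposition~\ref{prop:recursion} applies with $\eta=1/(4r)$.

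Choose the largest $h$ with $a_h\le k$ and $b_h\le n$; the value $h=0$ is admissible. Since $a_h=(16r)^h$ and $\log b_h=O(a_h^3)$, maximality gives $a_h=\Omega(\min\{k,\log n\}^{1/3})$. Cover $D$ by at most $4kn/(a_hb_h)$ blocks of size $a_h\times b_h$. We obtain $\rk(D)=O((1-\eta)^hkn)$, and $(1-\eta)^h$ is a fixed negative power of $a_h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $D$ be the matrix of values of $\Gamma$, and take $r$ from Lemma~\ref{lem:grids}(ii). Repeating sites, which increases $n$ by a bounded factor, assume $n=(16r)^h$. Put $a_l=b_l=16^hr^l$. Every $a_l\times a_l$ block contains a good pair of $a_{l-1}\times a_{l-1}$ blocks, and this pair extends to a partition into $r^2$ such blocks. Proposition~\ref{prop:recursion} gives $\rk(D)=O((1-r^{-2})^hn^2)=O(n^{2-\varepsilon})$. We conclude by Proposition~\ref{prop:reform}.
\end{proof}

\section{Reformulations for Evenly Spread Sites}\label{sec:spread}

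Under Assumption~\ref{ass:spread}, we can locate large families of blocks directly, and no rescaling is needed. Throughout this section, constants depend only on $q$ and $\theta$.

\subsection{Sharing in Two Rounds}

A family of blocks is \emph{separated} for $D$ if there is $\omega>0$ such that each block has oscillation at most $\omega$, while $\Delta(e,e')\ge10\omega$ for entries in different blocks. Such blocks are disjoint.

\begin{lemma}\label{lem:uniform}
Let $B_1,\ldots,B_f$ be $g\times g$ blocks that form a separated family for every $D\in\D$. Identify each block with $[g]\times[g]$, and let $\D'=\{D_{B_t}:D\in\D,\ t\in[f]\}$. Then
\[
\rk(\D,B_1\cup\cdots\cup B_f)\le\rk(\D')+2fg+f|\D|.
\]
\end{lemma}
\begin{proof}
We use three kinds of generators:
\begin{itemize}
\item each generator for $\D'$, copied onto all $f$ blocks at once;
\item the row and column indicators of each block;
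\item for each $D\in\D$ and $t\in[f]$, the vector $G_{D,t}$ that is zero on $B_t$ and equals $\check D_{B_s}-\check D_{B_t}+2\omega\ge0$ on $B_s$ for $s\ne t$.
\end{itemize}
Let $S\in\Sl(D)$, and let $B_t$ contain the least entry of $S$ on the union of the blocks. By Lemma~\ref{lem:basic}(ii), $S\ge5\omega$ on all the other blocks. Choose $L\in\Sl(D_{B_t})$ with $L\le S_{B_t}$ and $L\le\omega$. Generators of the first kind produce a copy of $L$ on every block.

Subtract these copies and $G_{D,t}$ from $S$. On $B_t$ the remainder is nonnegative and separable. On any other block $B_s$ it is
\[
(S_{B_s}-\check D_{B_s})+(\check D_{B_t}-L)-2\omega,
\]
which is separable and at least $4\omega-2\omega-2\omega=0$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $N,R\ge1$. Suppose that $F$ is covered by $O(R)$ separated families, each consisting of $O(R)$ blocks of size $g\times g$, where $g=O(N/R)$. For each such family $\F$, suppose that $[g]\times[g]$ is covered by $O(R)$ families of $O(R)$ sub-blocks with $O(N/R^2)$ rows and columns, and that these families are separated for every $D_B$ with $B\in\F$. Then
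\[
\rk(D,F)=O(N^2/R^2+R^4).
\]
\end{lemma}
\begin{proof}
Pad the sub-blocks to a common size by repeating rows and columns. Apply Lemma~\ref{lem:uniform} with $\D=\{D_B:B\in\F\}$, and bound $\rk(\D')$ by the number of entries of a sub-block. This gives
\[
\rk(\D)=O\bigl(R\,(N^2/R^4+N/R+R^2)\bigr).
\]
Now apply the lemma to each $\F$ and add up. The total is $O(N^2/R^2+NR+R^4)$, and the middle term is the geometric mean of the other two.
\end{proof}

\subsection{Two Distant Cubes}

Let $L\ge1$ and $N=L^q$, and let $\eta>0$ be a sufficiently small constant. Write points of $\R^q$ as $(\xi,\sigma)\in\R^{q-1}\times\R$. In this subsection, the row sites lie in the cube of side $2\eta L$ centered at $(0,-2L)$, and the column sites lie in the equal cube centered at $(0,2L)$. Distinct sites are at distance at least one, and $D$ is the matrix of weights between the two sets.

\begin{proposition}\label{prop:concave}
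If the inequalities in \eqref{eq:concave} hold on $[2L,6L]$, then $\rk(D)=O(N^{4/3})$.
\end{proposition}
\begin{proof}
For a unit vector $u$, let $J_u=2uu^\top-I$, and let $J$ be this matrix for $u=(0,1)$. Parametrize the two cubes by $(0,-2L)+P$ and $(0,2L)+JQ$, with $P,Q\in[-\eta L,\eta L]^q$. Suppose that two points are at distance $r$ in direction $u$. The mixed Hessian of their weight with respect to $(P,Q)$ is $KJ$, where
\[
K=-\Gamma''(r)\,uu^\top-\frac{\Gamma'(r)}{r}(I-uu^\top).
\]
The eigenvalues of the symmetric matrix $KJ_u$ lie in $\{-\Gamma''(r),\Gamma'(r)/r\}$. By \eqref{eq:concave}, both numbers are within constant factors of $\lambda=\Gamma'(4L)/L$ for all $r\in[2L,6L]$. Moreover, $\norm{J-J_u}=O(\eta)$. For small $\eta$, there are therefore constants $c_1,c_2>0$ with
\[
v^\top KJv\ge c_1\lambda\norm v^2\quad\text{for all }v,\qquad \norm{KJ}\le c_2\lambda,
\]
throughout the two cubes.

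For $e=(P,Q)$ and $e'=(P',Q')$, the number $\Delta(e,e')$ is an average of $(P'-P)^\top KJ(Q'-Q)$ over points of the cubes. A block formed by two subcubes of side $w$ thus has oscillation at most $\omega=c_2q\lambda w^2$. Suppose that a second block is obtained by translating both subcubes by $Twv$, where $v\in\ZZ^q\setminus\{0\}$. Between the two blocks,
\[
\Delta\ge\lambda w^2\bigl(c_1T^2\norm v^2-2c_2\sqrt q\,T\norm v-c_2q\bigr)\ge10\omega
\]
for a sufficiently large constant integer $T$.

Let $\rho=\lceil L^{1/3}\rceil$ and $R=\rho^q$. Divide each cube into $(\rho^2\lceil L/\rho^2\rceil)^q=O(N)$ equal cells. For small $\eta$, a cell contains at most one site. Add a site to every empty cell, so that rows and columns are indexed by cells.

Split each cube into $R$ equal subcubes, and index the resulting blocks by $(a,b)\in[\rho]^q\times[\rho]^q$. Group them by $b-a$ and by the residue of $a$ modulo $T$. This gives $O(R)$ separated families of at most $R$ blocks. Identify the blocks by translations, and repeat the splitting and grouping inside them. The bounds on $KJ$ hold everywhere, so the new families are separated for every block. Lemma~\ref{lem:two} applies, with $R=\Theta(N^{1/3})$.
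\end{proof}

For Euclidean distances, the mixed Hessian vanishes in the radial direction. We compensate by using long thin blocks. For $\mu,\nu\in\R^{q-1}$ and $w>0$, define the \emph{tube}
\[
\T(\mu,\nu,w)=\{(\xi,\sigma): L\le|\sigma|\le3L,\ \norm{\xi-\mu-\sigma\nu}_\infty\le w\}.
\]
A block \emph{lies in} a tube if its row sites are in the part with $\sigma<0$ and its column sites are in the part with $\sigma>0$.

\begin{lemma}\label{lem:tubes}
Let the weights be Euclidean distances, let $w=O(L)$, and let $\nu_1,\ldots,\nu_f$ have bounded norm. There is a constant $T$ such that, if $\norm{\nu_s-\nu_t}\ge Tw/L$ for all $s\ne t$, then blocks lying in the tubes $\T(\mu,\nu_t,w)$, one for each $t$, form a separated family.
\end{lemma}
\begin{proof}
Move the origin to $(\mu,0)$, and call $\xi/\sigma$ the slope of $(\xi,\sigma)$. For a row site $p$ and a column site $p'$, put
\[
\phi(p,p')=\norm p+\norm{p'}-\norm{p'-p}
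=\frac{\norm p\,\norm{p'}}{\norm p+\norm{p'}+\norm{p'-p}}\,\Bigl\|\frac p{\norm p}+\frac{p'}{\norm{p'}}\Bigr\|^2 .
\]
The first factor is $\Theta(L)$. The map $\nu\mapsto(\nu,1)/\norm{(\nu,1)}$ is bi-Lipschitz on bounded sets. Hence $\phi(p,p')$ is within constant factors of $L$ times the squared distance between the slopes of $p$ and $p'$. The matrix $D+\phi$ is separable, so $\Delta$ can be computed from $-\phi$.

Slopes in the $t$th tube are within $\sqrt q\,w/L$ of $\nu_t$. Within one block, $0\le\phi\le c_3w^2/L$ for a constant $c_3$, so the oscillation is at most $\omega=2c_3w^2/L$. Between different blocks,
\[
\Delta\ge c_4(T-2\sqrt q)^2w^2/L-\omega
\]
for a constant $c_4>0$ and $T>2\sqrt q$. This is at least $10\omega$ when $T$ is large.
\end{proof}

\begin{proposition}\label{prop:euclid}
For Euclidean distances, $\rk(D)=O(N^{4/3})$ if $q\ge3$, and $\rk(D)=O(N^{3/2})$ if $q=2$.
\end{proposition}
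\begin{proof}
Let $\rho$ be an integer with $1\le\rho\le2\sqrt L$. Put $R=\rho^{q-1}$, $w_1=L/\rho$ and $w_2=L/\rho^2\ge1/4$.

The line through a row site and a column site has the form $\xi=\mu+\sigma\nu$, with $\norm\mu_\infty\le L$ and $\norm\nu_\infty\le1$. Round $\mu$ to $w_1\ZZ^{q-1}$ and $\nu$ to $\rho^{-1}\ZZ^{q-1}$. Both sites then lie in $\T(\mu,\nu,2w_1)$, so the blocks of these tubes cover $D$. Group them by $\mu$ and by the residue of $\rho\nu$ modulo a large constant. By Lemma~\ref{lem:tubes}, this gives $O(R)$ separated families of $O(R)$ blocks.

The shear $(\xi,\sigma)\mapsto(\xi-\mu-\sigma\nu,\sigma)$ maps each tube onto $\T(0,0,2w_1)$ and distorts distances by a bounded factor. Tile $\T(0,0,2w_1)$ by $O(Lw_1^{q-1})=O(N/R)$ congruent boxes, with sides between two small positive constants. For each tube, a box contains the image of at most one site. Add sites to that tube's block so that every box has one. All blocks are now indexed by the same pairs of boxes, and the families remain separated.

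In the sheared coordinates, the line through the centers of a row box and a column box has parameters $\norm{\mu'}_\infty\le2w_1$ and $\norm{\nu'}_\infty\le2/\rho$. Round them to $w_2\ZZ^{q-1}$ and $\rho^{-2}\ZZ^{q-1}$. For each rounded pair, form the sub-block of boxes with centers in $\T(\mu',\nu',2w_2)$. These sub-blocks cover all pairs of boxes.

Since $w_2\ge1/4$, the boxes of a sub-block lie in $\T(\mu',\nu',c_5w_2)$ for a constant $c_5$. By volume, there are $O(Lw_2^{q-1})=O(N/R^2)$ of them. For the block with parameters $(\mu,\nu)$, the corresponding sites lie in $\T(\mu+\mu',\nu+\nu',c_5w_2)$. Group the sub-blocks by $\mu'$ and by the residue of $\rho^2\nu'$ modulo a large constant. This gives $O(R)$ families of size $O(R)$, and Lemma~\ref{lem:tubes} shows that they are separated for every block.

Lemma~\ref{lem:two} yields $\rk(D)=O(N^2/R^2+R^4)$. For $q\ge3$, take $\rho=\lceil L^{q/(3q-3)}\rceil$, which is at most $2\sqrt L$ and gives $R=\Theta(N^{1/3})$. For $q=2$, take $\rho=\lceil\sqrt L\rceil$, which gives $R=\Theta(N^{1/4})$.
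\end{proof}

It remains to add the contributions of all length scales.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Let $D$ be the matrix of edge weights, with zero diagonal. Scaling does not change $\rk(D)$, so in the Euclidean case we take $\beta=1$. Let $\alpha\in\{4/3,3/2\}$ be the claimed exponent.

Fix a constant $\eta'>0$ much smaller than $\eta$. By Assumption~\ref{ass:spread}, only $O(n)$ pairs of sites are at distance less than $2/\eta'$. We use one generator for each of them.

For a pair at distance $r\ge2/\eta'$, take the two dyadic cubes of side $\ell\in(\eta'r/2,\eta'r]$ that contain its sites. Their centers are at distance $4L=\Theta(\ell)$, where $L\ge1$ and $6L\le2r$. After a rigid motion, the sites in these cubes are in the position considered in Propositions~\ref{prop:concave} and~\ref{prop:euclid}. Their block therefore needs $O(\ell^{q\alpha})$ generators.

For each $\ell$, there are $O(n/\ell^q)$ cubes that contain sites, and each is paired with $O(1)$ others. Summing over the powers of two with $1\le\ell=O(n^{1/q})$ gives
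\[
\rk(D)=O(n)+\sum_\ell O\bigl(n\,\ell^{q(\alpha-1)}\bigr)=O(n^\alpha).
\]
Proposition~\ref{prop:reform} completes the proof.
\end{proof}

\begin{remark}\label{rem:dense}
Size counts variables and constraints, and no general saving of this kind is possible for nonzero coefficients. To see this, take a complete graph with algebraically independent edge weights in $(1,2)$, with $\hat\delta=0$ and $\gamma_{ii}=2$. Consider the constraint $\delta^\top Cx\le y$, where $Cx$ ranges over $\R^n$. For $Cx=e_i-e_j$, the least feasible $y$ is $\gamma_{ij}$. So every edge weight lies in the field generated by the coefficients of an exact reformulation, which must have at least $\binom n2$ distinct nonzero coefficients.
\end{remark}

\section{Summary and Conclusion}\label{sec:conclusion}

We have shown that robust constraints over smooth uncertainty sets have exact linear reformulations of subquadratic size, whatever the weights and the signs of the coefficients. With $k\le\log n$ coefficients of the less frequent sign, the size is $O(k^{1-\varepsilon_0}n)$, which extends the linear bound of \citet{GPS} for $k=1$. The saving is a power of $n$ for factor models and for concave bounds on a line. For the spatial models of Theorem~\ref{thm:main}(iii), including Lipschitz fields on voxel grids, the size is $O(n^{4/3})$, except in the planar Euclidean case, where it is $O(n^{3/2})$.

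These results concern formulation size only. The exponents $\varepsilon_0$ and $\varepsilon$ given by our proof are extremely small, and we do not claim that any of the exponents is optimal. By Remark~\ref{rem:dense}, the smaller systems cannot in general be sparse. We have not tested whether they, or a variant that generates blocks dynamically, can compete with column generation in practice.

\end{document}
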